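\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LI}{\Lambda^*}
\newcommand{\LnI}{\Lambda^*_{\upsilon,\nu}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Internal Noise Can Take an Associative Memory from Zero Threshold to Near the Shannon Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karbasi, Salavati, Shokrollahi and Varshney argued that a clustered associative memory corrects at least as many errors with noisy neurons as with noiseless ones. Their theorem does not quantify the gain, and its proof assumes that no cluster ever accepts a wrong state.

We show that under this assumption suitably tuned noise corrects \emph{all} errors, in every network. We then remove the assumption. On sparse graphs with clusters of large distance, the same recall rule corrects errors up to essentially half the cluster distance, whatever the weights. Finally, for any positive noise amplitudes below one, we construct networks of $n$ neurons with $Q$ levels that recall exactly in $O(\log n)$ rounds, at a storage rate within $2/Q+\delta$ nats of the Shannon limit, for any $\delta>0$. With the noise switched off, the same networks correct at most a fraction $\delta$ of the errors, for every choice of thresholds and running time. No reweighting of their synapses lets them recall more than $e^{\delta n}$ patterns without noise.
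\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} associative memory recovers a stored pattern from a corrupted query. When the patterns obey local linear constraints, a network of simple threshold neurons can hold exponentially many of them \cite{KSS14}. Biological neurons are variable, and so it matters whether such a network merely survives noise in its own computations or can put the noise to use.

Karbasi, Salavati, Shokrollahi and Varshney \cite{KSSV} found that noise can be useful. Let $\LnI$ and $\LI$ be the limiting fractions of errors corrected with and without internal noise. Their Theorem~2 asserts that $\LnI\ge\LI$ when the firing thresholds exceed the noise amplitudes. The size of the gain is studied by simulation, and by a density evolution formula whose coefficients are estimated numerically. The analysis treats a cluster of neurons as error-free whenever its constraints are satisfied. Without this assumption the inequality can fail (Appendix~\ref{app:example}).

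In this paper we determine how large the gain can be, leaving the recall rule unchanged. Under the assumption just mentioned, suitable noise improves the inequality to $\LnI=1$ in every network (Theorem~\ref{th:stop}). Without the assumption, we obtain an explicit recall guarantee that depends on the weights only through the distance of the clusters (Theorem~\ref{th:dist}). Our main result, Theorem~\ref{th:main}, gives networks for which, with probability exponentially close to one,
\[
\LnI=1\qquad\text{and}\qquad\LI\le\delta .
\]
These networks store $e^{n(\ln Q-H(\epsilon)-\delta)}$ patterns, where $H(\epsilon)$ is the entropy of the external error at one neuron. No memory of any kind can exceed the exponent $\ln(Q+2)-H(\epsilon)$.

The mechanism is as follows. Noise makes a cluster propose random corrections, small ones far more often than large ones, and the recall rule discards proposals that violate the constraints. The cluster therefore tends to find its nearest valid state. The main difficulty is that a cluster in a wrong valid state keeps undoing the work of its neighbors. We show that the neighbors prevail long before they are themselves likely to be misled.

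\subsection{Related Work}

The clustered architecture is due to Karbasi, Salavati and Shokrollahi \cite{KSS14}, who also studied a spatially coupled version \cite{KSS13}. Mazumdar and Rawat \cite{MR} gave subspace memories with provable learning that correct $n/\mathrm{polylog}(n)$ adversarial errors. Chaudhuri and Fiete \cite{CF} built expander Hopfield networks of exponential capacity that correct a linear number of errors and tolerate stochastic updates. These works do not establish a gain due to noise.

In coding theory, random perturbations are known to improve bit-flipping decoders \cite{SWB}, sometimes to near maximum-likelihood performance \cite{VIDL,Dec}. That evidence concerns codes of finite length, and includes Markov chain computations of the probability of escaping a given trapping set \cite{Dec}. Randomized flipping also appears in worst-case decoding of Tanner codes \cite{ZG}. We know of no earlier proof that internal noise raises the asymptotic threshold of an associative memory above that of all its noiseless tunings.

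Several of our tools are borrowed. Guessing errors until a codeword appears is known to achieve capacity \cite{DLM}, including with random guesses \cite{MY}; here the neural noise does the guessing. Our pattern set combines concatenation \cite{Forney} with expander codes \cite{SS}, which reach capacity when their local decoders are optimal \cite{BZ}. The new point is thus not that such codes exist, but that the threshold rule of \cite{KSSV} decodes them with noise and fails without it. Our concentration argument follows the local approach of \cite{RU}. The noiseless bound is a symmetry argument of a kind familiar in distributed computing \cite{Angluin}.

\section{Associative Memory Model}

We recall the model of \cite{KSSV} and specify the parameter choices to be analyzed.

\subsection{Notation and basic structure}

There are $n$ pattern neurons with states in $\cQ=\{0,\dots,Q-1\}$, $Q\ge2$. They are covered by overlapping clusters. Cluster $\ell$ sees the subvector $x^{(\ell)}$ and has a real weight matrix $W^{(\ell)}$, with one row per constraint neuron and no zero column. It is \emph{satisfied} if $W^{(\ell)}x^{(\ell)}=0$, and the states that satisfy it are its \emph{local patterns}. Every pattern in the stored set $\cX$ satisfies all clusters. Each cluster has at most $d$ pattern neurons and $m$ constraint neurons. Distances are measured in $\ell_1$.

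For asymptotic results we use \emph{block networks}. The pattern neurons are partitioned into blocks of size $b$. There are $L$ \emph{main clusters}, each a union of at most $K$ blocks, and each block lies in at least $2$ and at most $\Delta$ of them. The case $b=1$ gives the contracted graph of \cite{KSSV}. Put
\[
B=Qb,\qquad R=16B,\qquad \alpha=1/(50\Delta^2K^4).
\]
For a set $S$ of main clusters, let $\deg_S(\ell)$ count the blocks of $\ell$ that lie in a member of $S\setminus\{\ell\}$. We impose two conditions. First, the graph is \emph{sparse}:
\begin{equation}\label{eq:sparse}
\sum_{\ell\in S}\deg_S(\ell)\le4|S|\qquad\text{whenever }|S|\le\alpha L .
\end{equation}
A random graph with any prescribed degrees in the above ranges is sparse with probability $1-O(1/L)$ (Lemma~\ref{lem:graph}). Second, distinct local patterns of a main cluster are at distance at least $D$, where $D$ is an integer with
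\begin{equation}\label{eq:D}
5R\sqrt{KB}\le D\le KB .
\end{equation}
A block may also carry one \emph{inner cluster}, consisting of that block alone. Its constraints must hold in every local pattern of every main cluster containing the block. As $n$ grows, $b,K,\Delta,D$ stay fixed and the weight matrices come from a fixed finite list. In particular $L=\Theta(n)$.

\subsection{Noise model}

Let $\hat x\in\cX$ be the pattern to be recalled. A neuron, block or cluster is \emph{right} if it agrees with $\hat x$, and \emph{wrong} otherwise. The query is $x(0)=\sat(\hat x+z)$, where $\sat$ clips each entry to $[0,Q-1]$. For external errors of rate $\epsilon$, the $z_j$ are independent, equal to each of $\pm1$ with probability $\epsilon/2$, and zero otherwise. Each has entropy
\[
H(\epsilon)=-(1-\epsilon)\ln(1-\epsilon)-\epsilon\ln(\epsilon/2).
\]
The matrix $\Pi(i,i')=\Pr\{\sat(i+z_1)=i'\}$ is symmetric. For $\epsilon\le2/3$, its diagonal entry is maximal in each column.

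The internal noise terms $u_j$ and $v_i$ at pattern and constraint neurons are uniform on $[-\upsilon,\upsilon]$ and $[-\nu,\nu]$ respectively. They are drawn independently at every use.

\subsection{Recall algorithms}

One \emph{step} in a cluster with matrix $W$ and state $x$ computes $h=Wx$ and then
\begin{align*}
y_i&=\sign(h_i+v_i)\,\mathbf 1\{|h_i+v_i|>\psi\},\qquad
g_j=\frac1{d_j}\sum_i\sign(W_{ij})\,y_i,\\
x_j&\leftarrow\sat\bigl(x_j-\sign(g_j+u_j)\,\mathbf 1\{|g_j+u_j|>\varphi\}\bigr),
\end{align*}
where $d_j$ is the number of nonzero entries in column $j$. A \emph{visit} to a satisfied cluster does nothing. A visit to an unsatisfied cluster runs $t_{\max}$ steps, keeps the result if the cluster is then satisfied, and otherwise restores the state held before the visit. A \emph{round} visits all clusters in a fixed order. These are Algorithms~1 and~2 of \cite{KSSV}. A \emph{miscorrection} is a visit that changes a cluster to a wrong local pattern.

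The fraction of errors corrected after $T$ rounds is one minus the ratio of the number of wrong neurons at that time to their number in the query. We write it as $\Lambda_{\upsilon,\nu}(T)$, or $\Lambda(T)$ if $\upsilon=\nu=0$, and denote the upper limits in $T$ by $\LnI$ and $\LI$. We say that \emph{recall succeeds} if the state equals $\hat x$ after $O(\log n)$ rounds with probability $1-O(1/n)$, and after $O(n)$ rounds with probability $1-e^{-\Omega(n)}$. The state $\hat x$ is absorbing.

Let $h_{\min}$ and $h_{\max}$ be the smallest and largest nonzero values of $|h_i|$ over all clusters and states. We fix $t_{\max}\ge Qd$ and consider three \emph{tunings}, each with a parameter $p\in(0,1)$.
\begin{itemize}
\item[(A)] \emph{Arbitrary weights.} Fix $\nu,\psi$ with $0<\psi-\nu<h_{\min}$ and $\psi+\nu>h_{\max}$. Take $\upsilon=1/(2p)$ and $\varphi=\upsilon+1/(2m)$.
\item[(B)] \emph{Weights in $\{0,\pm1\}$.} Take $\nu<\psi<1-\nu$, with $\upsilon,\varphi$ as in (A).
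\item[(C)] \emph{One constraint neuron per cluster.} Take $\nu<\psi<h_{\min}-\nu$, any $\upsilon\in(0,1)$, $p\le1/4$, and $\varphi=1+\upsilon-2\upsilon p$.
\end{itemize}
All three have $\psi>\nu$ and $\varphi>\upsilon$, as in \cite{KSSV}. Hence $y_i\in\{0,\sign h_i\}$, and neuron $j$ can move only in direction $-\sign g_j$. If $g_j\neq0$, it crosses its threshold with probability between $p/(2m)$ and $p$.

In (B) and (C) the noisy constraint neurons test satisfaction without error. In (A) a single noisy reading can miss a violation, so there the exact test is an assumption of the model. Also, (A) and (B) have $\upsilon<1$, the range considered in \cite{KSSV}, only when $p>1/2$. For smaller $p$ one can return to that range by adding $k-1$ copies of each row, scaled down so far that they never fire. This divides $g$ by $k$, so $\upsilon/k$ and $\varphi/k$ give the same dynamics. Theorem~\ref{th:main} needs neither qualification.

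\section{Pattern Retrieval Capacity}

We first construct the pattern sets for the main theorem. Let $b$ be a multiple of $2Q$, and let $\sigma\in\{\pm1\}^b$ equal $+1$ on the first half of a block and $-1$ on the second. Call $a\in\cQ^b$ \emph{balanced} if each half contains all symbols equally often. Then $\sigma\cdot a=0$.

Given $\omega\in\mathbb Z^b$, a \emph{word} is a vector $c\in\cQ^b$ with $\omega\cdot c=0$. Suppose that a block stores the word $a$ and that its query $\tilde a$ differs from $a$ in $k$ positions. A \emph{rival} is a vector $c\in\cQ^b$ that differs from $\tilde a$ in at most $k$ positions, and for which the numbers $\sigma_j(\tilde a_j-c_j)$ all lie in $\{-1,0,1\}$, or all in $\{0,1,2\}$, or all in $\{-2,-1,0\}$. The block is \emph{good} if no rival other than $a$ is a word.

\begin{theorem}\label{th:code}
Let $0<\epsilon<2/3$, $H(\epsilon)<\ln Q$ and $\delta>0$. There is $\gamma>0$ such that the following holds for all large multiples $b$ of $2Q$, with $K=b^4$ and $D=\lceil5R\sqrt{KB}\rceil$. Suppose each main cluster has $K$ blocks and each block lies in two main clusters. Then there are $\omega\in\mathbb Z^b$, integer rows $w^{(\ell)}$ for the main clusters, and a set $\cX$ satisfying these rows, such that
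\[
\ln|\cX|\ge n(\ln Q-H(\epsilon)-\delta)
\]
and:
\begin{enumerate}
\item[(i)] $\omega$ and every block of every $w^{(\ell)}$ have sign pattern $\sigma$, and their entries are bounded independently of $n$. Every word $c$ has $\sigma\cdot c=0$.
\item[(ii)] Every block of a local pattern is a word. Distinct local patterns of a main cluster differ in at least $D$ blocks.
\item[(iii)] Every block of every $\hat x\in\cX$ is balanced. At any error rate up to $\epsilon$, it is good with probability at least $1-e^{-\gamma b}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\mu_{N,s}$ be the law of $w=w'-w''$, where $w',w''$ are independent and uniform on $\{1,\dots,N\}^s$. For linearly independent $x\in\cQ^s$ and $c\in\mathbb Z^s$,
\begin{equation}\label{eq:hash}
\Pr\{w\cdot x=0\}\ge\frac1{NQs},\qquad \Pr\{w\cdot x=w\cdot c=0\}\le\frac1{N^2}.
\end{equation}
The first bound holds because $w'\cdot x$ and $w''\cdot x$ are i.i.d.\ with at most $NQs$ possible values. For the second, fix all entries of $w$ outside a nonsingular $2\times2$ minor of $(x,c)$. The two remaining entries are then determined, and each takes any given value with probability at most $1/N$.

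\emph{Words.} Choose $\epsilon'\in(\epsilon,2/3)$ with $H(\epsilon')<\min\{\ln Q,H(\epsilon)+\delta/4\}$. Then $\epsilon'<1-1/Q$; for $Q=2$ this follows from $H(1/2)>\ln2$. Put $N=\lceil e^{b(H(\epsilon')+\delta/4)}\rceil$ and draw $w\sim\mu_{N,b}$. For balanced $a$ define
\[
\beta(a,w)=\sum_{i\le\epsilon'b}\Pr\nolimits_z\{\text{some rival }c\notin\{0,a\}\text{ has }w\cdot c=0\mid\|z\|_0=i\}.
\]
This quantity does not depend on the error rate. In each term there are at most $3\sum_{j\le\epsilon'b}\binom bj2^j\le3e^{bH(\epsilon')}$ rivals. Since $a$ contains the symbols $1$ and $Q-1$, its only multiples in $\cQ^b$ are $0$ and $a$. Thus \eqref{eq:hash} gives
\[
\E[\beta(a,w)\mid w\cdot a=0]\le\beta_0:=3Qb(b+1)e^{-\delta b/4}.
\]
Let $\mathcal A$ be the set of balanced $a$ with $w\cdot a=0$ and $\beta(a,w)\le2\beta_0$. By Markov's inequality, each balanced vector belongs to $\mathcal A$ with probability at least $1/(2NQb)$. There are at least $Q^b(b+1)^{-2Q}$ balanced vectors, so we can fix $w$ with
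\[
\ln|\mathcal A|\ge b(\ln Q-H(\epsilon)-\delta/2)-O(\ln b).
\]
Set $\omega=M\sigma+w$ for an integer $M>NQb$. It has sign pattern $\sigma$, and $c$ is a word exactly when $\sigma\cdot c=w\cdot c=0$.

Consider a block storing $a\in\mathcal A$. If it is not good, then $\|z\|_0>\epsilon'b$, or $\|\tilde a\|_0\le\epsilon'b$, or one of the events counted by $\beta$ occurs. The last case has probability at most $2\beta_0$. Since $\Pi$ is symmetric and $a$ is balanced, $\E\|\tilde a\|_0=(1-1/Q)b$. Hoeffding's inequality therefore bounds the first two probabilities by $e^{-\Omega(b)}$. This gives (iii) for any $\cX\subseteq\mathcal A^{n/b}$.

\emph{Main clusters.} We have $D=O(b^{7/2})$, so $D\le K$ for large $b$. Call a nonzero $c\in\mathbb Z^{Kb}$ \emph{short} if $\|c\|_\infty<Q$ and $c$ is supported on fewer than $D$ blocks. There are at most $V=(K(2Q)^b)^D$ short vectors. Put $N'=2QKbV$ and draw independent $\tilde w_\ell\sim\mu_{N',Kb}$. Let $G_\ell$ be the event that $\tilde w_\ell$ is orthogonal to no short vector.

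All blocks of any $x\in\mathcal A^{n/b}$ are nonzero, so $x^{(\ell)}$ is linearly independent of every short vector. By \eqref{eq:hash},
\[
\Pr\{G_\ell,\ \tilde w_\ell\cdot x^{(\ell)}=0\}\ge\frac1{N'QKb}-\frac V{N'^2}=\frac1{2N'QKb}.
\]
Multiply over $\ell$ and sum over $x$. For some outcome, all $G_\ell$ hold and the set $\cX$ of those $x\in\mathcal A^{n/b}$ that satisfy every $\tilde w_\ell$ has
\[
|\cX|\ge|\mathcal A|^{n/b}(2N'QKb)^{-L}.
\]
Here $L=2n/b^5$ and $\ln(2N'QKb)=O(b^{9/2})$, which gives the claimed size for large $b$. Finally, let $w^{(\ell)}=\tilde w_\ell+(M'\omega,M'^2\omega,\dots,M'^K\omega)$. For a large integer $M'$ independent of $n$, this row has the required signs. Moreover, a state satisfies it exactly when the state satisfies $\tilde w_\ell$ and all its blocks are words. This proves (i) and (ii).
\end{IEEEproof}

\section{Recall Performance Analysis}

We begin with a single visit. From now on $C$ and $C'$ denote large constants that are independent of $p$ and $n$ and may change between statements. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$.

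\begin{lemma}\label{lem:visit}
Use any of the three tunings with $p\le1/2$, and visit a cluster in state $x$.
\begin{enumerate}
\item[(a)] The probability that the visit ends at distance at least $k$ from $x$ is at most $Cp^k$.
\item[(b)] If $c$ is a local pattern nearest to $x$, the visit ends at $c$ with probability at least $p^{\|x-c\|_1}/C$.
\end{enumerate}
In (A) and (B), the probability in (b) is also positive for $1/2<p<1$.
\end{lemma}

\begin{IEEEproof}
There are at most $dt_{\max}$ pairs of a neuron and a step, and each produces a move with conditional probability at most $p$. A union bound over sets of $k$ pairs proves (a).

For (b), let $x'\ne c$ lie coordinatewise between $x$ and $c$, and put $e=x'-c$. Since $x'$ is nearer to $x$ than $c$ is, $We=Wx'\neq0$. We claim that, with probability bounded below independently of $p$, some neuron $j$ has $g_je_j>0$. In (B) this follows from
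\[
\sum_jd_jg_je_j=y^\top We=\|We\|_1>0 .
\]
In (A), each violated constraint has positive probability of firing and positive probability of staying silent. So with probability bounded below, exactly one constraint $i$ fires. In (C) this is certain. Then $\sum_jy_iW_{ij}e_j>0$, and a positive term gives the required $j$.

With probability at least $(1-p)^dp/(2m)$, this neuron alone moves, and it moves one unit towards $c$. After $\|x-c\|_1\le t_{\max}$ such steps the state is $c$. From then on no constraint fires and no neuron moves.
\end{IEEEproof}

It follows that noise removes every stopping set.

\begin{theorem}\label{th:stop}
Take any network, any applicable tuning, and any query. There is $q>0$, depending only on the list of weight matrices and the parameters, with the following property. With probability at least $1-(1-q)^T\cdot\#\{\text{clusters}\}$, within $T$ rounds either the state is $\hat x$ or some cluster has been satisfied in a wrong state. In particular, under the assumption of \cite{KSSV} that satisfied clusters are right, $\LnI=1$ almost surely.
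\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:visit}, each visit leaves its cluster satisfied with conditional probability at least some $q>0$. With the stated probability, every cluster is therefore satisfied at some time in the first $T$ rounds. Suppose that no cluster is satisfied in a wrong state during these rounds. Then every neuron is right at some time, and no visit makes a right neuron wrong.
\end{IEEEproof}

\subsection{Recall in the presence of miscorrections}

We now drop the assumption. In a block network, a \emph{cover} is a set $S$ of main clusters such that every wrong block lies in a member of $S$. The \emph{closure} $\overline S$ of a set $S$ is obtained by repeatedly adding a main cluster whose degree into the current set exceeds $16$. Thus a main cluster outside $\overline S$ has at most $16$ blocks that lie in members of $\overline S$.

The next two lemmas are proved in Appendix~\ref{app:tools}, and the third in Appendix~\ref{app:clean}. In Lemmas~\ref{lem:conc} and~\ref{lem:clean} the conditions of a tuning are required of the main clusters only. Inner clusters use the same parameters.

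\begin{lemma}\label{lem:graph}
A uniformly random incidence graph with prescribed cluster degrees in $[1,K]$ and block degrees in $[2,\Delta]$ satisfies \eqref{eq:sparse} with probability $1-O(1/L)$. Under \eqref{eq:sparse}, $|\overline S|\le2|S|$ if $|S|\le\alpha L/2$, and $|\overline S|\le2|S|/\alpha$ for every $S$.
\end{lemma}

\begin{lemma}\label{lem:conc}
For all sufficiently small $p$ and all fixed $T$ and $\eta>0$, run a block network for $T$ rounds from any given state. Let $Z$ be a random set of main clusters such that the event $\ell\in Z$ is determined by the histories of the neurons in clusters overlapping $\ell$. Then $\Pr\{|Z|>\E|Z|+\eta L\}=e^{-\Omega(L)}$.
\end{lemma}

\begin{lemma}\label{lem:clean}
For all sufficiently small fixed $p$, recall in a block network succeeds from every state that has a cover of size at most $\alpha L/8$.
\end{lemma}

\begin{theorem}\label{th:dist}
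Take any block network without inner clusters, any applicable tuning, and a sufficiently small fixed $p$. Recall succeeds from every query for which all but $\alpha L/32$ clusters satisfy
\begin{equation}\label{eq:half}
\|x^{(\ell)}(0)-\hat x^{(\ell)}\|_1\le D/2-R-2 .
\end{equation}
In particular, for $b=1$ and $K=d$, recall succeeds at every error rate
\begin{equation}\label{eq:thr}
\epsilon\le\frac D{2d}-\sqrt{\frac{\ln(64/\alpha)}{2d}}-\frac{16Q+2}d .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $S_0$ be the set of clusters that violate \eqref{eq:half}. Put $k=\lfloor D/2\rfloor-1$, and call a cluster \emph{near} while it is within distance $k$ of $\hat x^{(\ell)}$. Every wrong local pattern is then at distance at least $k+2$.

Run $T_1=\lceil p^{-k-1}\rceil$ rounds. Let $Z$ consist of the clusters that miscorrect while near, and those that are near throughout but never right. By Lemma~\ref{lem:visit},
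\[
\Pr\{\ell\in Z\}\le T_1Cp^{k+2}+(1-p^k/C)^{T_1}\le C'p .
\]
By Lemma~\ref{lem:conc}, for small $p$ we have $|Z|\le\alpha L/32$ with probability $1-e^{-\Omega(L)}$. Then $S=\overline{S_0\cup Z}$ has size at most $\alpha L/8$.

We claim that each block lying in no member of $S$ is always right or in its initial state, and stays right once it is right. This follows by induction over visits. As long as it holds, a cluster outside $S$ has distance at most $D/2-R-2+16B\le k$ from $\hat x^{(\ell)}$. It is thus near, and since it is not in $Z$, it does not miscorrect. Each cluster outside $S$ is also right at some time, so $S$ is a cover after $T_1$ rounds. Lemma~\ref{lem:clean} completes the proof of the first assertion.

Under \eqref{eq:thr}, Hoeffding's inequality shows that each cluster violates \eqref{eq:half} with probability at most $\alpha/64$. Each $z_j$ affects at most $\Delta$ clusters. By McDiarmid's inequality, $|S_0|\le\alpha L/32$ with probability $1-e^{-\Omega(n)}$.
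\end{IEEEproof}

No rule can guarantee correction beyond half the minimum distance within a cluster. For large clusters with distance proportional to their size, \eqref{eq:thr} reaches this radius up to lower-order terms, whatever the weights are.

\subsection{The extent of noise facilitation}

\begin{theorem}\label{th:main}
Fix $Q\ge2$, $0<\epsilon<2/3$ with $H(\epsilon)<\ln Q$, $\delta>0$, and any noise amplitudes $\upsilon,\nu\in(0,1)$. There are constants $\varphi>\upsilon$, $\psi>\nu$ and $t_{\max}$ such that, for all large $n$ in an arithmetic progression, some network stores a set $\cX$ with
\[
|\cX|\ge e^{n(\ln Q-H(\epsilon)-\delta)}.
\]
The network has bounded cluster sizes, weights from a fixed finite set, four synapses per pattern neuron, and at most $\delta n$ constraint neurons. It has the following properties.
\begin{enumerate}
\item[(a)] With internal noise, recall succeeds for every $\hat x\in\cX$ at every error rate in $(0,\epsilon]$. In particular, $\LnI=1$ with probability $1-e^{-\Omega(n)}$.
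\item[(b)] Without internal noise, for every $\hat x\in\cX$ at error rate $\epsilon$, with probability $1-e^{-\Omega(n)}$ we have $\Lambda(T)\le\delta$ simultaneously for all $T,\varphi,\psi,t_{\max}$. At every fixed error rate in $(0,\epsilon]$, exact recall has probability $e^{-\Omega(n)}$.
\item[(c)] Without internal noise, take any parameters and any weights on the same synapses. At every fixed error rate in $(0,\epsilon]$ and for large $n$, at most $e^{\delta n}$ patterns are recalled exactly with probability at least $1/2$.
\end{enumerate}
Conversely, if any method recalls every member of a set $\cX\subseteq\cQ^n$ at error rate $\epsilon$ with probability $1-o(1)$, then $\ln|\cX|\le n(\ln Q-H(\epsilon)+2/Q)+o(n)$.
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{th:code} on a sparse graph with $\Delta=2$, which exists for all large $L$ by Lemma~\ref{lem:graph}. We choose $b$ large and then $p$ small. Put
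\[
\theta=p^{b+1},\qquad\psi=\nu+\theta/2,\qquad\varphi=1+\upsilon-2\upsilon p,\qquad t_{\max}=QKb .
\]
Main cluster $\ell$ has the single row $3w^{(\ell)}$. Since $\psi+\nu<3$, the main clusters follow tuning (C). Each block also has an inner cluster with the two rows $3\omega$ and $\theta\omega$. This is a block network with $L+2n/b\le\delta n$ constraint neurons.

In an inner cluster, the first constraint neuron fires exactly when the block is not a word. The second, which we call the \emph{gate}, is silent on words. On any other state $x$ it fires with probability
\[
\frac{\theta(|\omega\cdot x|-1/2)}{2\nu}\in[\theta/C,\,C\theta].
\]
Since $\varphi-\upsilon>1/2$, pattern neurons can move only in steps where the gate fires. In such a step each crosses its threshold with probability $p$, and all quantities $\sigma_jx_j$ that change do so in the same direction.

\emph{One visit to an inner cluster.} Suppose that a good block is in its initial state $\tilde a$, and that $k=\|\tilde a-a\|_1>0$. We claim that
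\begin{equation}\label{eq:inner}
\Pr\{\text{the visit ends at }a\}\ge\theta^2p^k/C,\qquad
\Pr\{\text{it miscorrects}\}\le C\theta^2p^{k+1}.
\end{equation}
Let $e=\tilde a-a$. Since $\tilde a$ is a rival, it is not a word, and so $\omega\cdot e\ne0$. One gate firing can correct all neurons for which $\sigma_je_j$ has the sign of $\omega\cdot e$. If errors remain, the weighted sum now has the opposite sign, and a second firing can correct them. This uses $k$ moves in total and proves the first bound.

For the second bound, three or more firings have probability at most $C\theta^3\le C\theta^2p^{k+1}$. Suppose that a word $c\neq a$ is reached with at most two firings. The numbers $\sigma_j(\tilde a_j-c_j)$ then lie in one of the three sets in the definition of a rival. Since the block is good, $c$ must differ from $\tilde a$ in more than $k$ positions. A single firing would give
\[
\|\tilde a-c\|_1=|\sigma\cdot(\tilde a-c)|=|\sigma\cdot(\tilde a-a)|\le k,
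\]
which is impossible. So two firings and at least $k+1$ moves are needed. A union bound as in Lemma~\ref{lem:visit}(a) proves \eqref{eq:inner}.

\emph{Proof of (a).} Let $S_0$ contain one main cluster for each block that is not good. Since $K/\alpha$ is polynomial in $b$, Theorem~\ref{th:code}(iii) and Hoeffding's inequality give $|S_0|\le\alpha L/32$ with probability $1-e^{-\Omega(n)}$ when $b$ is large. Fix such a query, and run $T_1=\lceil p^{-3b-3}\rceil$ rounds.

Call a block \emph{clean} while it is right, or is good and in its initial state. A clean block is never a wrong word. Let $Z$ be the set of main clusters for which one of the following happens.
\begin{enumerate}
\item The cluster miscorrects while at most $16$ of its blocks are unclean. By Theorem~\ref{th:code}(ii), this changes at least $D-16\ge3b+4$ blocks. The probability is thus at most $T_1Cp^{3b+4}\le C'p$.
\item One of its good blocks, while in its initial state, is miscorrected by its inner cluster. By \eqref{eq:inner}, at each such visit a miscorrection is at most $C^2p$ times as likely as a correction. An inner cluster changes its block at most once, because the block remains a word afterwards. Summing over visits bounds the probability by $C^2p$ per block.
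\item One of its good blocks stays in a wrong initial state throughout. By \eqref{eq:inner}, this has probability at most $(1-p^{3b+2}/C)^{T_1}\le p$ per block.
\end{enumerate}
Thus $\E|Z|\le C'pL$. By Lemma~\ref{lem:conc}, $|Z|\le\alpha L/32$ with probability $1-e^{-\Omega(n)}$, and then $S=\overline{S_0\cup Z}$ has size at most $\alpha L/8$.

Consider the blocks lying in no member of $S$. By induction over visits, they stay clean and can change only to the right value. Indeed, while this holds, each main cluster outside $S$ has at most $16$ unclean blocks, and events 1) and 2) do not occur for it. Since 3) does not occur either, all these blocks are right after $T_1$ rounds. So $S$ is a cover, and Lemma~\ref{lem:clean} proves (a).

\emph{Proof of (b).} Call neurons of the same block \emph{twins} if their four synapses have the same signs. Without noise, twins receive identical feedback in every step, and they are restored together. Hence, at every time, the states in a class of twins are $x_j=\Phi(x_j(0))$ for a common map $\Phi:\cQ\to\cQ$. This map is a composition of clipped translations, so it is $1$-Lipschitz.

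In our network, each half of a block is a class of twins. For a fixed map $\Phi$, let $A_\Phi$ count the neurons $j$ of a given half with $\Phi(x_j(0))=\hat x_j$. Since the block is balanced,
\[
\E A_\Phi=\frac b{2Q}\sum_i\Pi(\Phi(i),i)\le\frac b{2Q}\sum_i\Pi(i,i)=\E A_{\mathrm{id}}.
\]
The variance of $A_\Phi-A_{\mathrm{id}}$ is at most $b/2$, and there are $Q^Q$ maps. Hence
\[
\E\max_\Phi(A_\Phi-A_{\mathrm{id}})\le Q^Q\sqrt{b/2}.
\]
The $2n/b$ halves are independent. With probability $1-e^{-\Omega(n)}$, these maxima therefore sum to at most $2Q^Qn/\sqrt b$, and the query has at least $\epsilon n/3$ wrong neurons. On this event, whatever the parameters, $\Lambda(T)\le6Q^Q/(\epsilon\sqrt b)$. This is at most $\delta$ for large $b$.

Now let the error rate be $\epsilon_0\in(0,\epsilon]$, and suppose that twins $j,j'$ have $\hat x_j<\hat x_{j'}$. With probability $q=\epsilon_0(1-\epsilon_0)/2$, we have $z_j=1$ and $z_{j'}=0$. Their difference is then too small, and a $1$-Lipschitz map cannot restore it. So if $\hat x$ is nonconstant on $s$ classes of twins, exact recall has probability at most $(1-q)^s$. For $\hat x\in\cX$ we have $s=2n/b$, which completes (b).

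\emph{Proof of (c).} With arbitrary weights there are at most $3^4n/b$ classes of twins. By the preceding paragraph, a pattern recalled with probability at least $1/2$ is nonconstant on at most $1/q$ of them. The number of such patterns is at most $Q^{81n/b}(nQ^b)^{\lceil1/q\rceil}$. This is at most $e^{\delta n}$ when $b>81(\ln Q)/\delta$ and $n$ is large.

\emph{Converse.} Let $\hat x$ be uniform on $\cX$. Each entry of $\hat x+z$ takes at most $Q+2$ values, so $I(\hat x;\hat x+z)\le n\ln(Q+2)-nH(\epsilon)$. Fano's inequality and $\ln(1+2/Q)\le2/Q$ give the bound.
\end{IEEEproof}

\section{Discussion}

In the model of \cite{KSSV}, internal noise can account for essentially all of a network's ability to correct errors. On a fixed wiring it can also raise the retrieval capacity from $e^{\delta n}$ to nearly the information-theoretic maximum. The two kinds of noise play different roles in Theorem~\ref{th:main}. Noise at the pattern neurons separates neurons that receive the same feedback. Noise at the constraint neurons lets a weak signal cross threshold occasionally, which favors corrections that take few steps.

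The results are asymptotic. The weights in Theorem~\ref{th:main} are designed rather than learned. Their dynamic range and the constant in the $O(\log n)$ recall time are independent of $n$ but very large, so the theorem says nothing quantitative about networks of the size simulated in \cite{KSSV}. The noiseless bounds concern the same wiring and do not exclude good noiseless networks with other wirings. It remains open whether a comparable separation holds with recall time polynomial in $1/\delta$, and whether the term $2/Q$ can be removed.

\appendices

\section{Why Miscorrections Matter}\label{app:example}

Take $Q=3$, a single cluster with $W=(1,-1)$, the pattern $(1,1)$ and the query $(2,0)$. Let $t_{\max}=2$, $\psi=1/2$ and $\varphi=3/4$. Without noise both neurons move in the first step, so $\LI=1$. With $\nu=0$ and $\upsilon=1/2$, each neuron moves with probability $3/4$. With probability $(3/16)^2$, the first neuron alone moves in both steps. The state $(0,0)$ is then accepted for good, and $\LnI=0$. Thus $\varphi>\upsilon$ and $\psi>\nu$ alone do not imply $\LnI\ge\LI$.

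\section{Proofs of Lemmas \ref{lem:graph} and \ref{lem:conc}}\label{app:tools}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:graph}]
With bounded degrees, the bipartite configuration model is simple with probability bounded away from zero as $L\to\infty$ \cite{Janson}. We may therefore work in that model. Fix $S$ with $|S|=s\le\alpha L$, and expose its at most $Ks$ edges in turn. Call an edge a \emph{repeat} if it meets a block already met. This has conditional probability at most $\Delta Ks/(L-Ks)\le2\Delta Ks/L$. The sum in \eqref{eq:sparse} is at most twice the number of repeats. So \eqref{eq:sparse} fails with probability at most
\[
\sum_{1\le s\le\alpha L}\binom Ls\binom{Ks}{2s}\Bigl(\frac{2\Delta Ks}L\Bigr)^{2s}
\le\sum_{1\le s\le\alpha L}\Bigl(\frac{e^3\Delta^2K^4s}L\Bigr)^s=O(1/L),
\]
where we used $e^3\Delta^2K^4\alpha<1/2$.

Next let $0<|S|\le\alpha L/2$. If the closure process added $|S|$ clusters, the set at that point would have size $2|S|$ and degree sum at least $17|S|$, contrary to \eqref{eq:sparse}. For $|S|>\alpha L/2$, the bound $|\overline S|\le L\le2|S|/\alpha$ is trivial.
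\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:conc}]
Draw the noise for all visits in advance. Each cluster overlaps at most $J=K(\Delta+1)$ clusters, itself included. Call a visit \emph{awake} if one of its pattern noise terms has $|u_j|>\varphi-1$. Only awake visits can change the state. Visits are awake independently, each with probability at most $2pdt_{\max}$, which is at most $1/(2J)$ for small $p$.

A \emph{chain} is a sequence of awake visits, increasing in time, in which consecutive clusters overlap. Let $E_\ell$ be the event that a chain of length $k$ ends at a cluster overlapping $\ell$. There are at most $J^k$ choices of clusters and $(k+1)^T$ nondecreasing sequences of rounds. Hence $\Pr(E_\ell)\le(k+1)^T2^{-k}\le\eta/3$ for a suitable constant $k$.

Let $Y_\ell$ indicate the event $\ell\in Z$. Let $Y'_\ell$ be its value in the run that uses the same noise but skips all clusters at distance greater than $k$ from $\ell$ in the overlap graph. Suppose that the two runs differ at some neuron, and consider the last awake visit to a cluster containing it. Either that visit was skipped, or the runs already differed on that cluster just before it. Iterating produces a chain that starts at a skipped visit. Hence $Y_\ell=Y'_\ell$ outside $E_\ell$.

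It follows that $|Z|\le\sum_\ell(Y'_\ell+\mathbf 1_{E_\ell})$, and the mean of this sum is at most $\E|Z|+2\eta L/3$. The noise of any one cluster affects a bounded number of its terms. McDiarmid's inequality completes the proof.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:clean}}\label{app:clean}

Call a main cluster \emph{light} while at most $16$ of its blocks are wrong. It is then within distance $R$ of $\hat x^{(\ell)}$, and \eqref{eq:D} gives $D>6R$. A \emph{fault} is a miscorrection by a light cluster. By Lemma~\ref{lem:visit}, a visit to a light cluster leaves it right with probability at least $p^R/C$, and is a fault with probability at most $Cp^{D-R}$. An inner cluster never changes a right block. It also changes its block at most once, since it remains satisfied afterwards.

Put $T=\lceil p^{-(D-R-1)}\rceil$, and consider an \emph{epoch} of $2T$ rounds that starts with a cover $S$. We single out three kinds of main cluster.
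\begin{itemize}
\item A cluster is \emph{faulty} if it commits a fault during the epoch.
\item It is \emph{idle} if it is light throughout the second half of the epoch but is never right during that half.
\item It is \emph{stubborn} if it has a set $P$ of at most $16$ blocks with the following property, where its remaining blocks are called \emph{outer}. The outer blocks are never all right during the first half, although:
\begin{quote}
$(*)$ throughout the first half, every other main cluster containing an outer block is light and commits no fault.
\end{quote}
\end{itemize}
Let $F$ be the set of faulty clusters, $Z$ the set of clusters of all three kinds, and $S^+=\overline{S\cup F}$.

The set $S^+$ is a cover throughout the epoch. Indeed, as long as it is a cover, the main clusters outside it are light and so do not miscorrect. The clusters in $S^+$ change only their own blocks.

\subsection{Stubborn clusters are rare}

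We show that a given cluster $\ell$ is stubborn with probability at most $p$ when $p$ is small. Fix $P$, and let $\xi$ denote the current contents of the outer blocks. Say that an \emph{exit} occurs when all outer blocks are right or $(*)$ is violated. Call $\xi$ \emph{dangerous} if it is within distance $R$ of the restriction of a wrong local pattern of $\ell$, and \emph{safe} otherwise.

Let $\tau=\lceil p^{-R}\rceil$. A \emph{stage}, begun before any exit, lasts until $\xi$ changes, $\ell$ miscorrects, an exit occurs, or $\tau$ rounds elapse. It is \emph{lost} if it ends by a miscorrection of $\ell$ or by running out of time. Otherwise it is \emph{won}.

At the start of a stage, choose a wrong outer block and a main cluster $\ell'\ne\ell$ containing it. While the stage lasts, $\ell'$ is light, so each visit to $\ell'$ wins the stage with probability at least $p^R/C$. Conditionally on the past, we obtain two bounds.
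\begin{itemize}
\item If $\xi$ is safe, the stage is lost with probability at most
\[
(1-p^R/C)^\tau+\tau Cp^{R+1}\le e^{-1/C}+2Cp .
\]
So it is won with probability at least $1/C'$.
\item If $\xi$ is dangerous, note that $\ell$ is visited at most once before the next visit to $\ell'$. That visit changes the state with probability at most $Cp\le1/2$. So the stage is won with probability at least $p^R/(2C)$.
\end{itemize}

An \emph{attempt} is a sequence of consecutive stages. It fails at the first lost stage. It succeeds when a stage is won by an exit, or by an inner cluster changing $\xi$. An attempt begun after an exit succeeds by convention. In every other won stage, a light neighbor corrects one or more outer blocks and changes nothing else in $\xi$. An attempt therefore has at most $K$ stages.

We next bound the number of dangerous stages in an attempt. Let $\xi_1,\xi_2,\dots$ be the contents at the starts of its stages, and let $s_i$ be the distance of $\xi_i$ from the right contents. The $s_i$ are distinct integers in $[1,KB]$. Since blocks are only being corrected,
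\[
\|\xi_i-\xi_j\|_1=|s_i-s_j| .
\]
Restrictions of distinct local patterns are at least $D-R$ apart. So if $\xi_i$ and $\xi_j$ are both dangerous, then either $|s_i-s_j|\le2R$ or $|s_i-s_j|\ge D-3R\ge D/2$. A half-open interval of length $D/2$ thus contains at most $2R+1$ dangerous values. The number of dangerous stages is at most
\[
(2R+1)\lceil2KB/D\rceil\le\kappa:=9RKB/D .
\]
By induction on the numbers of stages and of dangerous stages still possible, every attempt succeeds with conditional probability at least $p^{R\kappa}/C'$.

By \eqref{eq:D}, $R\kappa\le9D/25$ and $2R+2\le3D/5$. Hence $D-2R-1\ge R\kappa+1$. Start an attempt every $K\tau$ rounds of the first half, and split the attempts into $K+1$ consecutive groups of nearly equal size. Each group contains at least $p^{-R\kappa-1}/C'$ attempts. After enlarging $C'$, each group contains a success except with probability $e^{-1/(C'p)}$.

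Inner clusters can account for at most $K$ successes, so $K+1$ successes force an exit. A union bound over $P$ gives, for small $p$,
\[
\Pr\{\ell\text{ is stubborn}\}\le2^K(K+1)e^{-1/(C'p)}\le p .
\]

\subsection{The expected size of $Z$}

A stubborn cluster has a wrong block at the start of the epoch. There are at most $K\Delta|S|$ such clusters, so the expected number of stubborn clusters is at most $pK\Delta|S|$.

At most $K\Delta|S^+|$ main clusters ever contain a wrong block during the epoch, and only a visit to a wrong cluster can be a fault. Summing the conditional probabilities of faults and using Lemma~\ref{lem:graph},
\[
\E|F|\le Cp^{D-R}\cdot2TK\Delta\,\E|S^+|\le C'p\,(|S|+\E|F|).
\]
For small $p$ this gives $\E|F|\le2C'p|S|\le|S|$, and hence $\E|S^+|\le4|S|/\alpha$.

An idle cluster has a wrong block at the midpoint of the epoch. Given the past at that time, it is idle with probability at most $(1-p^R/C)^T\le p$. So the expected number of idle clusters is at most $pK\Delta\,\E|S^+|$. Altogether, for small $p$,
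\begin{equation}\label{eq:EZ}
\E|Z|\le|S|/8 .
\end{equation}

\subsection{The cover shrinks}

Define
\[
S'=Z\cup\{\ell\in S^+:\deg_{S^+}(\ell)>16\}.
\]
We claim that $S'$ is a cover at the end of the epoch.

Let $\ell\in S^+\setminus S'$, and let $P$ be the set of blocks it shares with other members of $S^+$. Then $|P|\le16$. Condition $(*)$ holds because clusters outside $S^+$ are always light and not faulty. Since $\ell$ is not stubborn, its outer blocks are all right at some time in the first half. They remain right, because $\ell$ is light while they are, and none of the main clusters containing them commits a fault.

Thus every main cluster outside $S'$ is light throughout the second half. It is neither faulty nor idle, so it makes no miscorrection in that half and is right at some time in it. A block lying in no member of $S'$ therefore becomes right and stays right. This proves the claim.

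Now suppose that $|S|\le\alpha L/8$. By \eqref{eq:EZ} and Lemma~\ref{lem:conc} with $\eta=\alpha/64$, the event $G=\{|Z|\le\alpha L/32\}$ has probability $1-e^{-\Omega(L)}$. On $G$, Lemma~\ref{lem:graph} gives $|S^+|\le2(|S|+|Z|)\le\alpha L$. By \eqref{eq:sparse},
\[
|S'|\le|Z|+\tfrac4{17}|S^+|\le\tfrac12|S|+2|Z|\le\alpha L/8 .
\]
The argument can therefore be repeated from $S'$. Moreover, \eqref{eq:EZ} gives $\E[|S'|\mathbf 1_G]\le\frac34|S|$. An empty cover means that the state is $\hat x$. After $k$ epochs, the state thus differs from $\hat x$ with probability at most
\[
(3/4)^kL+ke^{-\Omega(L)}.
\]
Taking $k=\lceil7\ln L\rceil$ and $k=L$ proves the lemma. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{KSS14} A.~Karbasi, A.~H. Salavati, and A.~Shokrollahi, ``Convolutional neural associative memories: Massive capacity with noise tolerance,'' arXiv:1407.6513.
\bibitem{KSSV} A.~Karbasi, A.~H. Salavati, A.~Shokrollahi, and L.~R. Varshney, ``Noise facilitation in associative memories of exponential capacity,'' \emph{Neural Computation}, 2014; arXiv:1403.3305.
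\bibitem{KSS13} A.~Karbasi, A.~H. Salavati, and A.~Shokrollahi, ``Coupled neural associative memories,'' arXiv:1301.1555.
\bibitem{MR} A.~Mazumdar and A.~S. Rawat, ``Associative memory using dictionary learning and expander decoding,'' arXiv:1611.09621.
\bibitem{CF} R.~Chaudhuri and I.~Fiete, ``Associative content-addressable networks with exponentially many robust stable states,'' arXiv:1704.02019.
\bibitem{SWB} G.~Sundararajan, C.~Winstead, and E.~Boutillon, ``Noisy gradient descent bit-flip decoding for LDPC codes,'' arXiv:1402.2773.
\bibitem{VIDL} B.~Vasi\'c, P.~Ivani\v{s}, D.~Declercq, and K.~LeTrung, ``Approaching maximum likelihood performance of LDPC codes by stochastic resonance in noisy iterative decoders,'' in \emph{Proc. Information Theory and Applications Workshop}, 2016.
\bibitem{Dec} D.~Declercq, C.~Winstead, B.~Vasi\'c, F.~Ghaffari, P.~Ivani\v{s}, and E.~Boutillon, ``Noise-aided gradient descent bit-flipping decoders approaching maximum likelihood decoding,'' in \emph{Proc. ISTC}, 2016, pp.~300--304.
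\bibitem{ZG} Z.~Zhou and Z.~Guo, ``Improved decoding of Tanner codes,'' arXiv:2501.12293.
\bibitem{DLM} K.~R. Duffy, J.~Li, and M.~M\'edard, ``Capacity-achieving guessing random additive noise decoding (GRAND),'' arXiv:1802.07010.
\bibitem{MY} H.~K. Miyamoto and S.~Yang, ``Universal decoding over finite-state additive channels via noise guessing,'' arXiv:2501.12971.
\bibitem{Forney} G.~D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{BZ} A.~Barg and G.~Z\'emor, ``Error exponents of expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{Angluin} D.~Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. STOC}, 1980.
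\bibitem{Janson} S.~Janson, ``The probability that a random multigraph is simple, II,'' \emph{J. Appl. Probab.}, vol.~51A, 2014.
\end{thebibliography}

\end{document}
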